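# A short proof of an oracle inequality for refitted K-fold cross-validation, with its additive term made explicit

Claude

*Autonomous unpublished manuscript*

## 1 K-Fold Cross-Validation

We observe $y_i=g^*(x_i)+\epsilon_i$ for $i=1,\dots,n$. The sample $D$ is split into $K\ge2$ folds $D_k$ of sizes $n_k$, with complements $D_{-k}$. Given the covariates and the folds, the errors are independent and sub-Gaussian: $Ee^{s\epsilon_i}\le e^{s^2\sigma^2/2}$ for all real $s$. We condition on the covariates and folds everywhere except in Section 3.2.

Let $\|h\|^2=\int h^2\,d\mu$ for a probability measure $\mu$. Write $\|h\|_S^2$ for the average of $h^2$ over a set $S$ of observations, abbreviated to $\|h\|_k^2$ on $D_k$ and $\|h\|_{-k}^2$ on $D_{-k}$. Inner products are denoted likewise.

The class $\mathcal G$ is convex, contains $g^*$, and satisfies $\sup_{g\in\mathcal G}\|g\|^2\le G$. For a seminorm $P$ and numbers $v\ge1$, $w>0$, put

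$$J(g)=P^v(g)+\frac w2\|g\|^2,\qquad F_{S,\lambda}(g)=\|y-g\|_S^2+2\lambda J(g).$$

Let $\hat g_\lambda$ minimize $F_{D,\lambda}$ over $\mathcal G$, and let $\hat g_{\lambda,k}$ minimize $F_{D_{-k},\lambda}$. For a nonrandom set $\Lambda\subset[\lambda_{min},\infty)$ with $\lambda_{min}>0$, cross-validation selects

$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{k=1}^K\|y-\hat g_{\lambda,k}\|_k^2$$

and returns the refit $\hat g_{\hat\lambda}$. All minimizers are assumed to exist and to be measurable. Put $m=\min_k n_k$ and

$$R(\lambda)=\sum_{k=1}^K\|\hat g_{\lambda,k}-g^*\|_k^2 .$$

The main theorem of the note [S] asserts that, with high probability,

$$\|\hat g_{\hat\lambda}-g^*\|_D\lesssim\sqrt{\inf_{\lambda\in\Lambda}R(\lambda)}+G\left(\frac{1+\log(v/w)+\log(4\sigma^2+P^{v-1}(g^*)+G)+\kappa\log n}{m}\right)^{1/2}.\tag{1}$$

(The opening display of [S] has $R(\hat\lambda)$ on the right. Its proof aims at the stronger oracle form shown here.) The exponent $\kappa$ comes from the hypotheses of Lemma 0 of [S]. In the form in which they are used there, they say that for $h\in\mathcal G-\mathcal G$ and empirical distributions $Q$,

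$$\|h\|_Q\le O(n^p)P(h),\qquad P(h)\le O(n^{u/2})\|h\|,\qquad \lambda_{min}^{-1}=O(n^\tau),\tag{H}$$

with $p,u,\tau\ge0$. Bounds of type $O_P$ take this form with probability tending to one once the exponents are increased. From the first two conditions we need only the consequence

$$\|h\|_k\le A\|h\|\quad\text{for all }k\text{ and all }h\in\mathcal G-\mathcal G,\tag{A}$$

where $1\le A=O(n^{p+u/2})$.

Our bound involves the amount by which the fold fits beat the true function on their own training data:

$$\Omega(\lambda)=\sum_{k=1}^K\left(\|\epsilon\|_{-k}^2-\|y-\hat g_{\lambda,k}\|_{-k}^2\right)_+ .$$

**Theorem.** Assume (A) for some $A\ge1$. For $\alpha\in(0,1)$ set

$$N=\left\lceil\frac{2n^2A^2(1+A\sqrt G/\sigma)^2}{w\lambda_{min}}\right\rceil,\qquad \delta^2=\frac{2\sigma^2\left(1+2\log(KN/\alpha)\right)}{m}.$$

With probability at least $1-\alpha-Ke^{-m/2}$,

$$\|\hat g_{\hat\lambda}-g^*\|_D^2\le15\inf_{\lambda\in\Lambda}R(\lambda)+132K\delta^2+2\Omega(\hat\lambda),\qquad \Omega(\hat\lambda)\le4K\sigma^2.\tag{2}$$

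In particular, if (H) holds, $K,\sigma,G$ are fixed and $w=O(1)$, then (1) holds for large $n$ with probability at least $1-1/n-Ke^{-m/2}$.

The proof uses one convexity inequality, one tail bound and a union bound. It needs no chaining, peeling, symmetrization or differentiation. The penalty need not be smooth and the folds need not be balanced.

### Notation

The symbol $\lesssim$ has the meaning given to it in [S], which includes an **additive** constant: $a\lesssim b$ stands for $a\le Cb+c$, with $C$ and $c$ not depending on $n$.

This convention matters. Comparing the refit with $g^*$ gives at once

$$\|\hat g_{\hat\lambda}-g^*\|_D\le2\|\epsilon\|_D+\big(2\hat\lambda J(g^*)\big)^{1/2},$$

which already yields (1) when $\Lambda$ and $J(g^*)$ are bounded. The real question is therefore the size of $c$. The Theorem replaces it by $(2\Omega(\hat\lambda))^{1/2}$, and Section 3 determines whether it can be dropped.

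- If $\mathcal G,P,\mu$ do not depend on $n$ and (H) holds uniformly over all empirical distributions, then (1) holds with $c=0$ (Section 3.1).
- If the model may depend on $n$, or if (H) is required only on the observed sample, then (1) with $c=0$ is **false** in general (Section 3.2).

## 2 Proof

Define the error and the excess validation loss on fold $k$ by

$$R_k(\lambda)=\|\hat g_{\lambda,k}-g^*\|_k^2,\qquad V_k(\lambda)=\|y-\hat g_{\lambda,k}\|_k^2-\|\epsilon\|_k^2 .$$

Then $V_k(\lambda)=R_k(\lambda)-2\langle\epsilon,\hat g_{\lambda,k}-g^*\rangle_k$. The lemmas used below are proved in Section 2.1.

### Step 1: Compare $V_k$ with $R_k$

Cut $(0,1/\lambda_{min}]$ into $N$ intervals of equal length. For each interval that contains some $1/\lambda$ with $\lambda\in\Lambda$, choose one such $\lambda$. This gives a nonrandom grid $\Lambda_0$ of at most $N$ points. We claim that with probability at least $1-\alpha-Ke^{-m/2}$,

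$$\|\epsilon\|_k\le2\sigma,\qquad|\langle\epsilon,\hat g_{\lambda',k}-g^*\rangle_k|\le\delta\,\|\hat g_{\lambda',k}-g^*\|_k\qquad\text{for all }k\text{ and }\lambda'\in\Lambda_0.\tag{3}$$

For the first bound, apply Lemma 0 on $D_k$ to the identity matrix, with $t=n_k/2$. For the second, condition on the errors outside $D_k$, which fixes $\hat g_{\lambda',k}$. Then apply Lemma 0 to the projection onto the span of $\hat g_{\lambda',k}-g^*$, with $d=1$ and $t=\log(KN/\alpha)$. A union bound proves the claim.

From now on assume (3). Averaging over folds gives $\|\epsilon\|_{-k}\le2\sigma$, so $\Omega(\lambda)\le4K\sigma^2$ for every $\lambda$.

Let $\lambda\in\Lambda$ and $h=\hat g_{\lambda,k}-g^*$. By Lemma 2 and the choice of $N$, the grid point $\lambda'$ from the same interval satisfies $\|\hat g_{\lambda,k}-\hat g_{\lambda',k}\|_k\le\sigma/n$. By (3), Cauchy–Schwarz and $\delta^2\ge2\sigma^2/n$,

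$$|\langle\epsilon,h\rangle_k|\le\delta\left(\|h\|_k+\frac\sigma n\right)+\frac{2\sigma^2}n\le\delta\|h\|_k+2\delta^2\le\frac14\|h\|_k^2+3\delta^2 .$$

Hence, for all $k$ and $\lambda\in\Lambda$,

$$\tfrac12R_k(\lambda)-6\delta^2\le V_k(\lambda)\le\tfrac32R_k(\lambda)+6\delta^2.\tag{4}$$

### Step 2: Bound $R(\hat\lambda)$

Since $\hat\lambda$ minimizes $\sum_kV_k$, summing (4) over $k$ gives

$$R(\hat\lambda)\le3\inf_{\lambda\in\Lambda}R(\lambda)+24K\delta^2.\tag{5}$$

### Step 3: Bound $\|\hat g_{\hat\lambda}-g^*\|_D$

Put $\pi_k=n_k/n$, so that $\|\cdot\|_D^2=\sum_k\pi_k\|\cdot\|_k^2$. On each fold, compare the refit with the fit that omitted that fold. By Lemma 3 and then (4),

$$\begin{aligned}\|\hat g_{\hat\lambda}-g^*\|_D^2&\le2R(\hat\lambda)+2\sum_k\pi_k\|\hat g_{\hat\lambda}-\hat g_{\hat\lambda,k}\|_k^2\\&\le2R(\hat\lambda)+2\sum_kV_k(\hat\lambda)_++2\Omega(\hat\lambda)\\&\le5R(\hat\lambda)+12K\delta^2+2\Omega(\hat\lambda).\end{aligned}$$

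Substituting (5) proves (2).

To obtain (1), take $\alpha=1/n$. Under (H) we have $N=O(n^{2+\tau+4p+2u}/w)$, so

$$\log(KN/\alpha)\le O(1)+\log(v/w)+\kappa\log n,\qquad\kappa=3+\tau+4p+2u.$$

The remaining logarithm in (1) is at least the constant $\log(4\sigma^2)$. Thus, for large $n$, $\delta$ is at most a constant multiple of the last term of (1). Taking square roots in (2) gives (1) with $c=\sigma\sqrt{8K}$. ∎

(The passage from a finite grid to (5) is the classical hold-out argument; see [GKKW]. That a regular solution path makes continuous tuning cheap is the idea of [S] and [FS]. The cross-validation theorem of [FS] follows [LM] in averaging the fold fits instead of refitting.)

### 2.1 Lemmas

#### 2.1.1 Lemma 0

Let $\Pi$ be a nonrandom orthogonal projection of rank at most $d$ on $\mathbb R^S$, and let $t>0$. With probability at least $1-e^{-t}$,

$$\|\Pi\epsilon\|_S^2\le\frac{2\sigma^2(d+2t)}{|S|}.$$

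(The Gaussian linearization below is standard; see [HKZ].)

**Proof.** Let $Z$ be an independent standard Gaussian vector, and let $|\cdot|$ denote Euclidean length. Integrating first over $Z$ and then, alternatively, first over $\epsilon$,

$$Ee^{|\Pi\epsilon|^2/(4\sigma^2)}=Ee^{\epsilon^\top\Pi Z/(\sqrt2\sigma)}\le Ee^{|\Pi Z|^2/4}\le2^{d/2}\le e^{d/2}.$$

Apply Markov's inequality. ∎

#### 2.1.2 Lemma 1

If $f$ minimizes $F=F_{S,\lambda}$ over $\mathcal G$, then for every $g\in\mathcal G$,

$$F(g)-F(f)\ge\|g-f\|_S^2+\lambda w\|g-f\|^2 .$$

(This is the two-point inequality of [vdG], used in [CLC] and [S], with the ridge term retained.)

**Proof.** Call the right side $q$. The function $P^v$ is convex and the other terms of $F$ are quadratic, so for $0<t<1$,

$$F(f)\le F\big((1-t)f+tg\big)\le(1-t)F(f)+tF(g)-t(1-t)q.$$

Subtract $F(f)$, divide by $t$, and let $t\to0$. ∎

Together with (A), this shows that each fit is determined at all design points by its training data, as Step 1 requires.

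#### 2.1.3 Lemma 2

Assume (A) and $\|\epsilon\|_{-k}\le2\sigma$. For $\lambda,\lambda'\in\Lambda$,

$$\|\hat g_{\lambda,k}-\hat g_{\lambda',k}\|_k^2\le\frac{2A^2(\sigma+A\sqrt G)^2}{w}\left|\frac1\lambda-\frac1{\lambda'}\right|.$$

(This replaces the implicit differentiation in Lemma 0 of [S].)

**Proof.** Write $a=\hat g_{\lambda,k}$, $b=\hat g_{\lambda',k}$ and $L(g)=\|y-g\|_{-k}^2$. Apply Lemma 1 at $a$ and at $b$, divide by $\lambda$ and $\lambda'$ respectively, and add. The penalties cancel, leaving

$$2w\|a-b\|^2\le\left(\frac1\lambda-\frac1{\lambda'}\right)\big(L(b)-L(a)\big).$$

Condition (A) passes to $\|\cdot\|_{-k}$ by averaging over folds. Hence $0\le L(g)\le(2\sigma+2A\sqrt G)^2$ on $\mathcal G$. Finally, $\|a-b\|_k\le A\|a-b\|$. ∎

#### 2.1.4 Lemma 3

For every data set and every $\lambda\in\Lambda$,

$$\sum_k\pi_k\|\hat g_\lambda-\hat g_{\lambda,k}\|_k^2\le\sum_kV_k(\lambda)_++\Omega(\lambda).$$

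(The closest earlier argument is that of [CLC] for the Lasso, followed by [S]. It uses the same weights $1-\pi_k$, but applies Lemma 1 to a weighted average of the fold fits, which then has to be controlled on every fold. Applying Lemma 1 to each fold fit separately avoids this. Adding two optimality inequalities is the stability device of [BE]. The refit is also compared with out-of-fold predictions in [CJ] and [CC], where the selection rule is changed to make them close.)

**Proof.** Write $f=\hat g_\lambda$ and $f_k=\hat g_{\lambda,k}$, and set

$$\Delta_k(g)=F_{D,\lambda}(g)-F_{D_{-k},\lambda}(g)=\pi_k\left(\|y-g\|_k^2-\|y-g\|_{-k}^2\right).$$

Every observation belongs to exactly $K-1$ training sets, so

$$\sum_k(1-\pi_k)\Delta_k(g)=0\quad\text{for every }g.\tag{6}$$

Lemma 1 on $D$, together with $F_{D_{-k},\lambda}(f_k)\le F_{D_{-k},\lambda}(f)$, gives

$$\pi_k\|f-f_k\|_k^2\le\|f-f_k\|_D^2\le\Delta_k(f_k)-\Delta_k(f).$$

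Multiply by $1-\pi_k$ and sum. By (6) we may replace $\Delta_k(f)$ by $\Delta_k(g^*)$ in the sum, so

$$\sum_k(1-\pi_k)\pi_k\|f-f_k\|_k^2\le\sum_k\pi_k(1-\pi_k)\Big(V_k(\lambda)+\|\epsilon\|_{-k}^2-\|y-f_k\|_{-k}^2\Big).$$

Let $\rho=1-\max_k\pi_k>0$. For each $k$, either $1-\pi_k=\rho$ or $\pi_k\le\rho$. Therefore $\pi_k(1-\pi_k)\le\rho\le1-\pi_k$. Take positive parts on the right and divide by $\rho$. ∎

## 3 Corollaries

### 3.1 When the additive constant can be dropped

Keep the hypotheses under which the Theorem gives (1). Let $\mathcal H$ be the linear span of $\mathcal G-\mathcal G$, and suppose its dimension $d$ is finite. With probability at least $1-\alpha$,

$$\sup_{\lambda\in\Lambda}\Omega(\lambda)\le\frac{2K\sigma^2\big(d+2\log(K/\alpha)\big)}{m}.$$

Consequently, if $d=O(\log n)$, then (1) holds with $c=0$ for large $n$, with probability at least $1-2/n-Ke^{-m/2}$. This covers every model in which $\mathcal G,P,\mu$ do not depend on $n$ and (H) holds uniformly over all empirical distributions $Q$.

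**Proof.** Let $\Pi_k$ project onto the restriction of $\mathcal H$ to $D_{-k}$. With $h=\hat g_{\lambda,k}-g^*$,

$$\|\epsilon\|_{-k}^2-\|y-\hat g_{\lambda,k}\|_{-k}^2=2\langle\Pi_k\epsilon,h\rangle_{-k}-\|h\|_{-k}^2\le\|\Pi_k\epsilon\|_{-k}^2 .$$

Apply Lemma 0 with $t=\log(K/\alpha)$, noting that $n-n_k\ge m$. For $\alpha=1/n$ and $d=O(\log n)$, the resulting bound is $O(\log n/m)$, which the remainder in (1) absorbs.

For the last assertion, use (H) at a single value of $n$, with $Q$ a point mass. This gives a constant $A_0$ such that $|h(x)|\le A_0\|h\|$ for all $x$ and all $h\in\mathcal G-\mathcal G$. That set is convex and symmetric, so its multiples fill $\mathcal H$, and the bound holds on $\mathcal H$. Let $e_1,\dots,e_r\in\mathcal H$ be orthonormal in $L^2(\mu)$. Taking $h=\sum_je_j(x)e_j$ gives $\sum_je_j(x)^2\le A_0^2$, and integrating gives $r\le A_0^2$. Hence $d\le A_0^2$. ∎

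### 3.2 The additive constant cannot be dropped in general

Let $\mu$ be a discrete distribution on $[0,1]$, and draw the $x_i$ independently from it. Let $\mathcal G$ consist of all functions on the atoms of $\mu$ that are bounded by $1$. Take

$$P=\|\cdot\|,\qquad v=2,\qquad w=1,\qquad g^*=0,\qquad\Lambda=[1/n,1].$$

The errors are independent fair signs, so $\sigma=G=1$. Fix $K$ and use nonrandom folds of nearly equal size. The last term of (1) is then $O(\sqrt{\log n/n})$.

The criterion separates over atoms, and the fit on a sample $S$ is

$$x\longmapsto\frac{\sum_{i\in S:\,x_i=x}y_i}{\#\{i\in S:x_i=x\}+3\lambda|S|\mu(x)}.\tag{7}$$

**(a) A model depending on $n$, with (H) valid for every $Q$.** Let $\mu$ be uniform on $n^3$ points. Then (H) holds with $p=3/2$, $u=0$ and $\tau=1$. With probability at least $1-1/(2n)$, the $x_i$ are distinct. In that case (7) gives, for every $\lambda\in\Lambda$,

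$$R(\lambda)=0,\qquad\|\hat g_\lambda-g^*\|_D=\frac1{1+3\lambda/n^2}\ge\frac1{1+3/n^2}.$$

So (1) fails for every $c<\sigma$, whatever the value of $C$.

**(b) A fixed model, with (H) valid in probability on the sample.** Put $b_j=2^{8^j}$ for $j\ge1$. Give $\mu$ a block of $b_j^4$ atoms of mass $b_j^{-5}$ for each $j$, and place the remaining mass on one further atom.

The blocks with $b_j>z$ have total mass at most $2/z$, so $\max_i\mu(x_i)^{-1}=O_P(n^5)$. Since $h(x)^2\le\|h\|^2/\mu(x)$, we have $\|h\|_Q\le O_P(n^{5/2})P(h)$ for every $Q$ supported on the sample.

Now take $n=b_j^2$ and let $j\to\infty$. Call an atom *rare* if it lies in block $j$ or a later block. The probability that some rare atom is observed twice is at most $n^2\sum_{i\ge j}b_i^{-6}\to0$. The number of observations in block $j$ is binomial with mean $b_j$, so it is at least $b_j/2$ with probability tending to one. On these events, (7) has modulus at least $1/2$ at each such observation, and

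$$\inf_{\lambda\in\Lambda}\|\hat g_\lambda-g^*\|_D^2\ge\frac{1}{8\sqrt n}.$$

On the same events, every fold fit vanishes at the rare validation points. There are at most $2n^{1/4}$ other atoms. At such an atom $x$, let $M$ be the number of training observations, and let $\bar y(x)$ be their mean, with $\bar y(x)=0$ if $M=0$. By (7), $|\hat g_{\lambda,k}(x)|\le|\bar y(x)|$ for all $\lambda$. Since $M$ is binomial,

$$E\,\bar y(x)^2\le E\frac2{M+1}\le\frac2{(n-n_k)\mu(x)}.$$

The validation covariates are independent of the training data. Summing over these atoms with weights $\mu(x)$ and applying Markov's inequality gives $\sup_\lambda R(\lambda)=O_P(n^{-3/4})$. The left side of (1) is therefore at least of order $n^{-1/4}$, while the right side is $O_P(n^{-3/8})$. So (1) fails with $c=0$. ∎

Both examples also apply with $R(\hat\lambda)$ on the right of (1).

(The mechanism is the spiky interpolation familiar from [BHM]: a fit can absorb its training noise without affecting its predictions elsewhere. The argument of [S] misses this because its Lemma 6, on which its Lemmas 3 and 4 rest, lets the function class depend on the noise it is paired with. That lemma is false: the one-element class $\{\epsilon\}$ has zero entropy, yet $\langle\epsilon,\epsilon\rangle_D=1$ for fair signs.)
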